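\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Moments and Asymptotic Joint Laws of Random Quantum Marginals}
\author{Claude}
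\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matsumoto and McSwiggen computed the mixed moments of the single-particle marginals of a uniform random Hermitian operator with prescribed spectrum, leaving unevaluated sums in the bosonic and fermionic cases. We give one formula, free of these sums, for arbitrary multi-particle marginals of any mixture of bosons, fermions and distinguishable particles. We then pass from moments to total variation distance. For two distinguishable particles, if the eigenvalues stay within a bounded number of standard deviations of their mean, the two marginals become independent in total variation as both dimensions tend to infinity, at any relative speed. For general systems and spectra, under an explicit bound on the number of observed entries, we identify the asymptotic joint law of the marginals as that of a quadratic polynomial in Gaussian matrices.
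\end{abstract}

\maketitle

\section{Introduction}

Two observers who each hold one part of a quantum system cannot in general reconstruct its state from their local descriptions. Those descriptions are nevertheless tied together. If the whole system is in a pure state, for instance, the two local density matrices have the same nonzero eigenvalues. One may ask how much of this dependence survives when the global state is mixed and chosen at random.

To make the question precise, let $V$ be a Hilbert space of dimension $N$, fix $\lambda\in\bR^N$, and put
\begin{equation}\label{eq:H}
H=U\diag(\lambda)U^\dagger,
\end{equation}
where $U$ is a Haar unitary on $V$. When $V$ is a space of tensors, the partial traces of $H$ are called its \emph{marginals}. The \emph{randomized quantum marginal problem} is to describe their joint law. The basic example is $V=\bC^m\otimes\bC^n$, with marginals $\pi_1(H)$ and $\pi_2(H)$ of sizes $m$ and $n$.

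The support of this law was found by Klyachko \cite{Kl}. Christandl, Doran, Kousidis and Walter \cite{CDKW} gave an algorithm for the eigenvalue densities, and Collins and McSwiggen \cite{CM} gave integral formulae; see \cite{Zh} for recent low-dimensional computations. Our starting point is the work of Matsumoto and McSwiggen \cite{MM}, who expressed all mixed moments of the entries of single-particle marginals through the Weingarten function. Moment methods have also given limiting spectral distributions for pure states \cite{DLN} and for projections \cite{Ga}. Meckes and Meckes \cite{Me} studied Gaussian approximation of linear images of $H$ in Wasserstein distance.

The formulae of \cite{MM} leave two difficulties. For $k$ bosons or fermions, the moment of order $p$ contains a sum over $p$-tuples of $(k-1)$-particle states, and these cases are left out of the asymptotic analysis there. Moreover, although the moments determine the law in each dimension, asymptotics of moments of fixed order do not by themselves control general events involving a growing number of entries.

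This paper addresses both. First, we evaluate the sums, and obtain a formula that contains the four moment formulae of \cite{MM} and extends them to all multi-particle marginals. It also confirms a suspicion expressed there: exact computation of the bosonic and fermionic moments of unbounded order is NP-hard.

Second, we find the asymptotic joint law in total variation. Suppose that the marginals record $d$ real parameters, and normalize $H$ by $\Tr H=0$ and $\Tr H^2=1$. If $N\to\infty$ and $d\|H\|=O(\sqrt N)$, the marginals are asymptotically distributed as an explicit quadratic polynomial in Gaussian matrices. For single-particle marginals of a fixed number of identical particles, this covers every spectrum once there are at least four particles.

Third, we prove that $\pi_1(H)$ and $\pi_2(H)$ become independent in total variation whenever $\min(m,n)\to\infty$ and $\|H\|=O(N^{-1/2})$. No relation between $m$ and $n$ is required. The result therefore includes regimes where the total variation distance from the joint law to its Gaussian approximation tends to $1$. We do not obtain rates, and we do not prove independence when one dimension stays fixed.

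\begin{remark}
Our methods have precedents in several areas.
\begin{itemize}
\item The trace identity behind the moment formula is a fixed-particle-number form of the thermal Wick theorem \cite{Gau}.
\item For a single Wishart matrix, the total variation transition to the Gaussian ensemble was located in \cite{BDER,JL}. Its profile was computed by R\'acz and Richey \cite{RR}, and higher-order approximations appear in \cite{CW}. These works exploit the explicit Wishart density.
\item Upgrading weak convergence to total variation by integration by parts is familiar from Malliavin calculus \cite{NPo}. Combining moments of low degree with Gaussian noise is the theme of \cite{Hs}, which compares the laws of selected polynomial statistics. We use both ideas to compare the laws of entire vectors of growing dimension.
\end{itemize}
\end{remark}

\subsection{Organization of the paper}
In \S\ref{sec:mom} we prove the moment formula (Theorem \ref{thm:mom}) and the hardness result (Corollary \ref{cor:hard}). In \S\ref{sec:asy} we find the asymptotic joint law (Theorem \ref{thm:law}). In \S\ref{sec:ind} we prove asymptotic independence (Theorem \ref{thm:ind}).

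\section{Bosons, fermions and mixtures}\label{sec:mom}

\subsection{The marginal problem for several species}
Let $V=V_1\otimes\dots\otimes V_L$. Each $V_l$ is either $\mathrm{Sym}^{k_l}\bC^{n_l}$, in which case we set $\epsilon_l=1$, or $\wedge^{k_l}\bC^{n_l}$ with $k_l<n_l$, in which case $\epsilon_l=-1$. Distinguishable particles correspond to $k_1=\dots=k_L=1$. Extend the operator \eqref{eq:H} by zero to $\bigotimes_l(\bC^{n_l})^{\otimes k_l}$. For $\bm r=(r_1,\dots,r_L)$ with $0\le r_l\le k_l$, let $\pi_{\bm r}(H)$ be the partial trace that keeps $r_l$ particles of species $l$. We write $\pi_l(H)$ when just one particle, of species $l$, is kept.

Fix $\bm r(1),\dots,\bm r(p)$. We call each particle kept by the $s$th marginal a \emph{leg} of $s$, and regard legs of different $s$ as distinct. An entry of each marginal is selected by giving every leg $x$ of species $l$ a row index $i_x$ and a column index $j_x$ in $\{1,\dots,n_l\}$. Let $\bm i(s)$ and $\bm j(s)$ be the lists of indices on the legs of $s$.

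\subsection{Background on Weingarten calculus}
For a permutation $\sigma$ of a finite set, $\kappa(\sigma)$ is its number of cycles, and
\[
\delta_\sigma(\bm i,\bm j)=\prod_x\delta(i_{\sigma(x)},j_x),\qquad
\Tr_\sigma(B)=\prod_{(x_1\,\dots\,x_h)\text{ cycle of }\sigma}\Tr(B_{x_1}\cdots B_{x_h}).
\]
We write $\Tr_\sigma(\lambda)$ when every $B_x$ equals $\diag(\lambda)$, and $\Wg_N$ for the unitary Weingarten function. We need the following known facts.

\begin{lem}\label{lem:Wg}
For operators $B_1,\dots,B_p$ on $V$,
\begin{equation}\label{eq:Wg}
\bE\prod_{s=1}^p\Tr(B_sH)=\sum_{\sigma,\tau\in\fS_p}\Wg_N(\sigma^{-1}\tau)\Tr_\sigma(B)\Tr_\tau(\lambda).
\end{equation}
For $N\ge p$, the joint cumulant of the $\Tr(B_sH)$ is given by the same sum with $\Wg_N(\sigma^{-1}\tau)$ replaced by a coefficient $c_N(\sigma,\tau)$ satisfying
\[
|c_N(\sigma,\tau)|\le C_pN^{2-p-\kappa(\sigma)-\kappa(\tau)}.
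\]
\end{lem}

Formula \eqref{eq:Wg} is \cite[Theorem 3.1]{CMS}. The cumulant bound is due to Collins \cite{Co}; see also \cite{GGN}. In the language of the latter, $N^p\Wg_N(\sigma^{-1}\tau)$ counts monotone factorizations of $\sigma^{-1}\tau$ into $r$ transpositions with weight $(-N)^{-r}$. The cumulant keeps those that generate a transitive group together with $\sigma$, and for these the Riemann--Hurwitz formula gives $r\ge\kappa(\sigma)+\kappa(\tau)-2$.

\subsection{The moment formula}
Let $c=(s_1\ \dots\ s_h)$ be a cycle of a permutation in $\fS_p$, written from any starting point. Let $\cL$ be the set of legs of species $l$ belonging to $s_1,\dots,s_h$. Say that a leg of $s_u$ has \emph{position} $u$. For a permutation $\omega$ of $\cL$, let $w(\omega)$ count the legs $x$ for which the position of $\omega(x)$ is at most that of $x$. With $(n,k,\epsilon)=(n_l,k_l,\epsilon_l)$, define
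\begin{equation}\label{eq:Delta}
\Delta_l(c)=\sum_{\omega\in\fS(\cL)}\epsilon^{k+\kappa(\omega)}\binom{\epsilon n+|\cL|+k-w(\omega)-1}{k-w(\omega)}\delta_\omega(\bm i,\bm j).
\end{equation}
Here $\binom yj=y(y-1)\cdots(y-j+1)/j!$ for $j\ge0$, and $\binom yj=0$ for $j<0$. If $\cL$ is empty, the sum has one term, equal to $\dim V_l$.

\begin{thm}\label{thm:mom}
For every spectrum $\lambda$ and every choice of marginals and indices,
\begin{multline*}
\bE\prod_{s=1}^p\pi_{\bm r(s)}(H)_{\bm i(s),\bm j(s)}\\
=\Bigg(\prod_{s,l}\frac{(k_l-r_l(s))!}{k_l!}\Bigg)\sum_{\sigma,\tau\in\fS_p}\Wg_N(\sigma^{-1}\tau)\Tr_\tau(\lambda)\prod_{c\text{ cycle of }\sigma}\ \prod_{l=1}^L\Delta_l(c).
\end{multline*}
\end{thm}

The number of terms depends neither on the dimensions $n_l$ nor on the particle numbers $k_l$.

\subsection{Examples}
Suppose that $k_l=1$. If $\cL$ is empty, then $\Delta_l(c)=n_l$. Otherwise only $w(\omega)=1$ contributes, which forces $\omega$ to be the cycle induced by $c$ on $\cL$. For single-particle marginals this recovers \cite[Theorems 2.3 and 2.5]{MM}.

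For the single-particle marginal of one species, $\cL$ is the set of $h$ letters of $c$. The coefficient of $\delta_\omega$ in \eqref{eq:Delta}, with $w=w(\omega)$, is
\[
\binom{n+h+k-w-1}{k-w}\ \text{ for bosons},\qquad(-1)^{w-\kappa(\omega)}\binom{n-h}{k-w}\ \text{ for fermions}.
\]
This evaluates the $\Delta$-functions of \cite[Theorems 3.2 and 3.4]{MM}. The fermionic case $h=2$ is \cite[Lemma 3.5]{MM}.

\subsection{Proof of Theorem \ref{thm:mom}}
Fix a species and a cycle as in \eqref{eq:Delta}, and attach an $n\times n$ matrix $a_x$ to each $x\in\cL$. Let $B_u$ be the sum of all operators on $(\bC^n)^{\otimes k}$ obtained by placing the matrices $a_x$ of position $u$ on distinct tensor factors. It preserves $V_l$. We claim that
\begin{equation}\label{eq:trace}
\Tr_{V_l}(B_1\cdots B_h)=\sum_{\omega\in\fS(\cL)}\epsilon^{k+\kappa(\omega)}\binom{\epsilon n+|\cL|+k-w(\omega)-1}{k-w(\omega)}\Tr_\omega(a).
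\end{equation}

Take commuting variables $t_x$ with $t_x^2=0$. Put $g=g_1\cdots g_h$, where $g_u=I+\sum t_xa_x$ and the sum is over legs of position $u$. Then $B_1\cdots B_h$ is the coefficient of $\prod_xt_x$ in $g^{\otimes k}$. The generating series of the symmetric and exterior characters give
\begin{equation}\label{eq:gen}
\Tr_{V_l}g^{\otimes k}=\epsilon^k\,[z^k]\exp\Big(\epsilon\sum_{q\ge1}\frac{z^q}q\Tr g^q\Big).
\end{equation}

A nonconstant term of $\Tr g^q$ assigns some of the legs to the $q$ copies of $g$, arranged on a circle. Reading around the circle defines a cycle $\omega$ on these legs. Given $\omega$, the assignment is determined by the copy containing one distinguished leg, and by the numbers $q_x$ of boundaries between copies crossed on the way from $x$ to $\omega(x)$. There are $q$ choices for the copy. The constraints on the $q_x$ are that $\sum_xq_x=q$, that $q_x\ge1$ for the legs counted by $w(\omega)$, and that $q_x\ge0$ for the others. Hence
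\[
\sum_{q\ge1}\frac{z^q}q\Tr g^q=-n\log(1-z)+\sum_\omega\frac{z^{w(\omega)}}{(1-z)^{|\omega|}}\Tr_\omega(a)\prod_{x\in\omega}t_x,
\]
where $\omega$ runs over cycles on nonempty subsets of $\cL$, and $|\omega|$ is the length. The coefficient of $\prod_xt_x$ in the exponential in \eqref{eq:gen} is therefore
\[
(1-z)^{-\epsilon n-|\cL|}\sum_{\omega\in\fS(\cL)}\epsilon^{\kappa(\omega)}z^{w(\omega)}\Tr_\omega(a).
\]
Extracting the coefficient of $z^k$ proves \eqref{eq:trace}.

Now let $a_x$ be the matrix unit with its $1$ in row $i_x$ and column $j_x$, so that $\Tr_\omega(a)=\delta_\omega(\bm i,\bm j)$. Write $B_{s,l}$ for the operator built as above from the legs of $s$ of species $l$. Its $k_l!/(k_l-r_l(s))!$ summands all have the same compression to $V_l$. Thus
\[
\pi_{\bm r(s)}(H^T)_{\bm i(s),\bm j(s)}=\prod_l\frac{(k_l-r_l(s))!}{k_l!}\cdot\Tr\Big(H\bigotimes_lB_{s,l}\Big).
\]
Since $V$ has a real basis, $H^T$ has the same law as $H$. Apply \eqref{eq:Wg}, factor each trace over the species, and use \eqref{eq:trace}. \qed

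\subsection{A further observation}

\begin{cor}\label{cor:hard}
Fix $k\ge2$, and consider $k$ bosons or $k$ fermions with $\lambda=(1,0,\dots,0)$. Computing $\bE\prod_{s=1}^p\pi_1(H)_{i_s,j_s}$ exactly, given $n$ in unary and the lists $\bm i,\bm j$, is NP-hard under Turing reductions.
\end{cor}

\begin{proof}
Here $\Tr_\tau(\lambda)=1$, and $\sum_\tau\Wg_N(\tau)=1/(N(N+1)\cdots(N+p-1))$. The moment thus determines $\sum_\sigma\prod_c\Delta_1(c)$. By \eqref{eq:Delta}, each $\Delta_1(c)$ is a polynomial in $n$ of degree at most $k-1$. The whole polynomial can therefore be interpolated from $(k-1)p+1$ moments.

Let $(i_s,j_s)$ list the edges of a tripartite graph, oriented cyclically between the three parts, with $3\mid p$. Then $\delta_\omega\ne0$ only if the cycles of $\omega$ are closed directed trails, so $\Delta_1(c)=0$ unless $3$ divides the length of $c$. For length $3$, the coefficient of $n^{k-1}$ in $\Delta_1(c)$ is $\delta_c(\bm i,\bm j)/(k-1)!$. Hence the coefficient of $n^{(k-1)p/3}$ in the sum is $((k-1)!)^{-p/3}$ times the number of partitions of the edges into triangles. Deciding whether a tripartite graph has such a partition is NP-complete \cite{Col}.
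\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

\subsection{Notation}
We write $\tr=N^{-1}\Tr$ on $V$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm of a matrix or tensor. Constants $C$ depend only on their subscripts. From now on $N\ge3$ and $\lambda$ is nonconstant. An affine change of $\lambda$ changes the marginals affinely, so we assume
\begin{equation}\label{eq:norm}
\Tr H=0,\qquad\Tr H^2=1.
\end{equation}
Then $N^{-1/2}\le\|H\|\le1$, and $\sqrt N\|H\|$ is the largest distance of an eigenvalue from the mean, measured in standard deviations.

Choose any family of marginals. Let $\cA$ be the real space of traceless Hermitian operators $A$ such that $M\mapsto\Tr(AM)$ is a linear function of the chosen marginals of $M$. Let $A_1,\dots,A_d$ be an orthonormal basis for the inner product $\tr(AB)$, and use it to identify $\cA$ with $\bR^d$. The group $\prod_l\mathrm U(n_l)$ preserves $\cA$ and acts irreducibly on $V$. By Schur's lemma,
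\begin{equation}\label{eq:cas}
\sum_{a=1}^dA_a^2=d\,I.
\end{equation}
Up to an affine bijection, the chosen marginals are the vector $X$ with coordinates
\[
X_a=\sqrt{N-N^{-1}}\,\Tr(A_aH).
\]
By \eqref{eq:Wg} with $p\le3$, this vector has mean zero, identity covariance, and third moments
\begin{equation}\label{eq:T}
T_{abc}=2\beta\re\tr(A_aA_bA_c),\qquad\beta=\frac{\sqrt{N(N^2-1)}}{N^2-4}\Tr H^3.
\end{equation}
Here we used $\Wg_N(\mathrm{id}_3)+\Wg_N((1\,2\,3))=N/((N^2-1)(N^2-4))$. Set
\[
\rho=\frac{d\,\|H\|}{\sqrt N},\qquad\rho_0=\frac\rho{\sqrt d},\qquad\theta=\frac{\|T\|_2}{\sqrt6}.
\]
Since $\rho_0^2\le\rho/\sqrt N$, we have $\rho_0\to0$ when $\rho$ is bounded and $N\to\infty$. Let $G$ be a standard Gaussian element of $\cA$, with law $\gamma$, and let $\Pi_\cA$ be the orthogonal projection onto $\cA$.

\subsection{The joint law}

\begin{thm}\label{thm:law}
Consider any sequence of systems, spectra and families of marginals with $N\to\infty$.
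\begin{enumerate}
\item[(i)] If $\rho$ is bounded, then
\[
\TV\Big(X,\ G+\frac\beta3\Pi_\cA(G^2)\Big)\to0,\qquad\TV(X,G)=\erf\big(\theta/\sqrt8\big)+o(1).
\]
\item[(ii)] If $\theta\to\infty$, $\rho=O(\theta)$, and $\rho_0$ is bounded, then $\TV(X,G)\to1$.
\end{enumerate}
\end{thm}

\subsection{Examples}
Take all single-particle marginals, so that $d=\sum_l(n_l^2-1)$, and suppose that all $n_l\ge3$. Write $a^\circ$ for the traceless part of a matrix $a$. Put
\[
\phi_l=\frac{k_l(n_l+\epsilon_lk_l)}{n_l(n_l+\epsilon_l)},\qquad
\eta_l=\frac{n_l+2\epsilon_lk_l}{n_l+2\epsilon_l},\qquad
b_l=\frac{\beta\eta_l}3\sqrt{\frac{n_l}{\phi_l}},
\]
\[
M_l=k_l\sqrt{\frac{N-N^{-1}}{n_l\phi_l}}\;\pi_l(H).
\]
Let $W_l$ be the traceless parts of independent $n_l\times n_l$ GUE matrices with entries of variance $1/n_l$.

\begin{cor}\label{cor:one}
If $N\to\infty$ and $\rho$ is bounded, then
\[
\TV\Big((M_l)_{l\le L},\ \big(W_l+b_l(W_l^2)^\circ\big)_{l\le L}\Big)\to0.
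\]
If also $L$ is fixed and every $n_l\to\infty$, the variables $n_l^{2/3}(\lambda_{\max}(M_l)-2)$ converge jointly to independent GUE Tracy--Widom variables.
\end{cor}

\begin{proof}
For traceless Hermitian $a$, let $\hat a$ be the sum of its actions on the particles of species $l$. Formula \eqref{eq:trace} gives $\tr\hat a^2=\phi_l\Tr a^2$ and $\tr\hat a^3=\phi_l\eta_l\Tr a^3$. Traces of products of two or three such operators vanish unless all belong to one species. By polarization, $a\mapsto\hat a/\sqrt{\phi_l}$ is an isometry and $\Pi_\cA(\hat a^2)=\eta_l\widehat{(a^2)^\circ}$, while products from different species project to zero. Under these isometries, $X$ and $G$ become $(\sqrt{n_l}M_l)_l$ and $(\sqrt{n_l}W_l)_l$. Theorem \ref{thm:law}(i) now gives the first claim.

For an orthonormal basis of the traceless Hermitian $n\times n$ matrices, the standard identity $\sum_{a,b,c}(\re\Tr e_ae_be_c)^2=(n^2-1)(n^2-4)/(2n)$ yields, for any $\rho$,
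\begin{equation}\label{eq:theta}
\theta^2=3\sum_lb_l^2\,(n_l^2-1)(n_l^2-4)/n_l^2.
\end{equation}
Lemma \ref{lem:cum} below gives $\theta\le C\rho$, so $b_l=O(1/n_l)$. Thus $W_l+b_l(W_l^2)^\circ$ differs from a GUE matrix by $O(1/n_l)$ in operator norm, in probability. The second claim follows from \cite{TW}.
\end{proof}

For two distinguishable particles, let $m/n\to c\in(0,\infty)$. Suppose that, before normalization, the spectra are uniformly bounded and converge to a nondegenerate law of skewness $\mathsf s$. Then Corollary \ref{cor:one} applies, and $\theta^2\to\mathsf s^2(c^2+c^{-2})/3$. The quadratic term can be dropped exactly when $\mathsf s=0$.

If instead $n$ is fixed and only $\pi_2(H)$ is observed, then $\rho\to0$ for every spectrum. This gives a central limit theorem in total variation for the marginal whose law of large numbers is \cite[Theorem 4.4]{MM}.

For $k$ bosons or fermions, with $k$ fixed and $n\to\infty$, we have $\rho=O(n^{2-k/2})$ for every spectrum. So Corollary \ref{cor:one} always applies when $k\ge4$. For pure states, \eqref{eq:theta} gives $\theta^2\sim(k-1)!\,n^{4-k}/3$. Hence $\TV(M_1,W_1)$ tends to $1$ for $k=2,3$, to $\erf(1/2)$ for $k=4$, and to $0$ for $k\ge5$. Similarly, Theorem \ref{thm:law}(i) covers the $r$-particle marginal for every spectrum when $k\ge4r$.

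\begin{remark}
Two statements in the arXiv versions of earlier papers disagree with these results, and we use neither. The leading coefficients in \cite[Theorems 4.2 and 4.5]{MM} omit Weingarten terms of the same order. For example, by \eqref{eq:Wg}, $\bE|\pi_1(H)_{12}|^2$ is proportional to the variance of the spectrum and not to its second moment. Also, \cite[Theorem 2]{Me} would bound the Wasserstein distance from $X$ to $G$ by $O(dN^{-3/2})$ for Pauli observables and a symmetric two-point spectrum. For $d=N^2-1$ this is $O(\sqrt N)$, whereas the Hoffman--Wielandt inequality and the semicircle law give a lower bound of order $N$.
\end{remark}

\subsection{Moments of bounded degree}
Let $T_j$ be the $j$th cumulant tensor of $X$, so that $T_3=T$.

\begin{lem}\label{lem:cum}
For $3\le j\le N$ we have $\|T_j\|_2\le C_j\rho\rho_0^{j-3}$. Moreover, $\|T(x,\cdot,\cdot)\|_2\le C\rho_0|x|$. The contraction of two copies of $T$ along one or two indices has norm at most $C\rho\rho_0$.
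\end{lem}

\begin{proof}
Bessel's inequality in the last index, followed by \eqref{eq:cas}, gives
\[
\sum_{a_1,\dots,a_h}|\tr(A_{a_1}\cdots A_{a_h})|^2\le d^{h-1}.
\]
So the tensor $\Tr_\sigma(A_{a_1},\dots,A_{a_j})$ has norm at most $N^{\kappa(\sigma)}d^{(j-1)/2}$. By \eqref{eq:norm},
\[
|\Tr_\tau(\lambda)|\le\|H\|^{j-2\kappa(\tau)}\le\|H\|^{j-2}N^{\kappa(\tau)-1}.
\]
Lemma \ref{lem:Wg} now gives $\|T_j\|_2\le C_jd^{(j-1)/2}(\|H\|/\sqrt N)^{j-2}$, which is the first claim. In the same way, \eqref{eq:T} gives $\|T(x,\cdot,\cdot)\|_2^2\le4\beta^2d|x|^2$, and $|\beta|\le C\|H\|/\sqrt N$. Finally, view $T$ as a $d\times d^2$ matrix. The two contractions are $TT^{\mathsf t}$ and $T^{\mathsf t}T$, and their Hilbert--Schmidt norms are at most $\|T\|\|T\|_2$.
\end{proof}

Let $P_t$ be the Ornstein--Uhlenbeck semigroup of $\gamma$. We use Nelson's hypercontractive inequality, the resulting dimension-free equivalence of $L^q(\gamma)$ norms on polynomials of bounded degree, and the product formula for Wick polynomials \cite{NPe}. For a sequence of functions $F\ge0$ and a sequence of probability measures $\mu$ on $\bR^d$, consider the conditions
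\begin{gather}
\sup_N\|F\|_{L^q(\gamma)}<\infty\ \text{ for all }q<\infty,\qquad\lim_{t\to0}\limsup_N\|P_tF-F\|_{L^2(\gamma)}=0,\label{eq:F}\\
\sup\big\{|\mu(f)-\gamma(Ff)|:\ \deg f\le D,\ \gamma(f^2)\le1\big\}\to0\quad\text{for every }D.\label{eq:M}
\end{gather}
Together they imply that $\mu(f^2)=O(1)$ uniformly over these $f$. Consequently \eqref{eq:M} is preserved if $\mu$ is reweighted by a function with values in $[0,1]$ and mean tending to $1$, and then normalized.

Put $Q(x)=T(x,x,x)/6=\beta\tr(x^3)/3$ and $v=\nabla Q/3$. The vector in Theorem \ref{thm:law}(i) is $Y=G+v(G)$. By \eqref{eq:cas} we have $\sum_aT_{aab}=0$, so $Q$ is harmonic and belongs to the third Wiener chaos. Its variance is $\theta^2$.

\begin{lem}\label{lem:F}
Suppose that $N\to\infty$, $\rho$ is bounded, and $\theta\to\theta_\infty$. There are functions $F$ satisfying \eqref{eq:F} such that the law of $X$ satisfies \eqref{eq:M}, the total variation distance between $F\gamma$ and the law of $Y$ tends to zero, and $\frac12\gamma(|F-1|)\to\erf(\theta_\infty/\sqrt8)$.
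\end{lem}

\begin{proof}
For a $j$-tensor $R$, let $I_j(R)$ be the Wick ordering of $\langle R,x^{\otimes j}\rangle$. Its $L^2(\gamma)$ norm is at most $\sqrt{j!}\|R\|_2$. Put $Q_q=I_{3q}((T/6)^{\otimes q})$. The product formula gives
\[
QQ_q=Q_{q+1}+q\theta^2Q_{q-1}+o(1)\quad\text{in }L^2(\gamma).
\]
Indeed, each omitted term contains a contraction of two copies of $T$ along exactly one or two indices, and these tend to zero by Lemma \ref{lem:cum}. This is the mechanism of the Nualart--Peccati fourth moment theorem; see \cite{NPe}. By induction, $Q_q=h_q(Q)+o(1)$, where $h_q$ is the monic Hermite polynomial for variance $\theta^2$. Taking expectations shows that $Q(G)\to\mathcal N(0,\theta_\infty^2)$ with all moments.

Set $F=\exp(\min(Q,R_N)-\theta^2/2)$. If $R_N\to\infty$ slowly enough, every $L^q$ norm of $F$ stays bounded, by a diagonal argument. Then $\gamma(F)\to1$, and the stated limit of $\frac12\gamma(|F-1|)$ is a one-dimensional Gaussian integral. Since $\sum_qh_q(s)/q!=e^{s-\theta^2/2}$, we also get
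\begin{equation}\label{eq:tail}
\Big\|F-\sum_{q\le q_0}\frac{Q_q}{q!}\Big\|_{L^2(\gamma)}^2\to\sum_{q>q_0}\frac{\theta_\infty^{2q}}{q!}.
\end{equation}
As $P_tQ_q=e^{-3qt}Q_q$, this proves \eqref{eq:F}.

The generating function for the expectations of Hermite polynomials of $X$ is
\[
\bE\,e^{y\cdot X-|y|^2/2}=\exp\sum_{j\ge3}\frac{\langle T_j,y^{\otimes j}\rangle}{j!}.
\]
Thus $\bE f(X)=\gamma(fL_D)$ for $\deg f\le D$, where $L_D$ is the Wick ordering of the Taylor polynomial of degree $D$ of the right side. By Lemma \ref{lem:cum}, $L_D=\sum_{3q\le D}Q_q/q!+o(1)$ in $L^2(\gamma)$. Project \eqref{eq:tail} onto degree at most $D$ and let $q_0\to\infty$. This gives \eqref{eq:M}.

It remains to treat $Y$. We have $\nabla v(x)=T(x,\cdot,\cdot)/3$. By Wick's formula, both $\bE\Tr(\nabla v(G))^4$ and the variance of $\|\nabla v(G)\|_2^2$ are at most $C\|TT^{\mathsf t}\|_2^2=o(1)$. The Gaussian Poincar\'e inequality bounds the variance of $|v(G)|^2$ by $4\bE\|\nabla v\|^2|v|^2=o(1)$. Computing the means, we obtain, in probability,
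\[
\|\nabla v\|=o(1),\qquad|v|^2=\theta^2/3+o(1),\qquad\|\nabla v\|_2^2=2\theta^2/3+o(1).
\]
The map $x\mapsto x+v(x)$ is injective on the convex set $\Omega=\{\|\nabla v\|<1/2\}$, and $\gamma(\Omega)\to1$. Let $g\gamma$ be the image of $\gamma|_\Omega$. Since $x\cdot v=Q$ and $\Tr\nabla v=0$, on the event $G\in\Omega$ we have
\[
\log g(Y)=Q(G)+\tfrac12|v|^2-\log\det(I+\nabla v)=Q(G)+\theta^2/2+o(1)
\]
in probability. Taylor's formula and $|Q(v)|\le C\rho_0|v|^3$ give
\[
Q(Y)=Q(G)+3|v|^2+\tfrac32v\cdot(\nabla v)v+Q(v)=Q(G)+\theta^2+o(1).
\]
So $F(Y)/g(Y)\to1$ in probability. Hence $\gamma(\min(F,g))\to1$, and $\gamma(|F-g|)\to0$.
\end{proof}

\subsection{From moments to total variation}

\begin{lem}\label{lem:transfer}
Let $\mu$ be a sequence of compactly supported probability measures, and suppose that \eqref{eq:F} and \eqref{eq:M} hold. Suppose also that, for some $B$ independent of $N$ and all smooth bounded vector fields $u$,
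\begin{equation}\label{eq:S}
|\mu(\dv u-x\cdot u)|\le B\sup|u|.
\end{equation}
Then $\mu-F\gamma$ tends to zero in total variation.
\end{lem}

\begin{proof}
Take any sequence of continuous functions $h$ with $|h|\le1$. The derivative of $\mu(P_sh)$ is $\mu(\dv u-x\cdot u)$ with $u=\nabla P_sh$, and $|u|\le(2s)^{-1/2}$. Thus $|\mu(h)-\mu(P_th)|\le B\sqrt{2t}$. By \eqref{eq:F} and the symmetry of $P_t$, it suffices to prove $\mu(g)-\gamma(Fg)\to0$ for $g=P_th$ with $t>0$ fixed.

For a $1$-Lipschitz function $\varphi$ we have $|\nabla P_s\varphi|\le e^{-s}$, so the same argument gives $|\mu(\varphi)-\gamma(\varphi)|\le B$. By Kantorovich duality, $\mu$ and $\gamma$ have a coupling $(x,y)$ with $\bE|x-y|\le B$.

Let a subscript $D$ denote projection onto degree at most $D$ in $L^2(\gamma)$. Then $g-g_D=P_{t/2}r$, where $r=P_{t/2}(h-h_D)$ satisfies $\gamma(r^2)\le e^{-tD}$. Cauchy--Schwarz in Mehler's formula gives Wang's Harnack inequality \cite{Wa},
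\[
(P_{t/2}r(x))^2\le P_{t/2}(r^2)(y)\,e^{|x-y|^2/t}.
\]
Using the coupling, for all $\eta,R>0$ we get
\[
\mu(|g-g_D|>\eta)\le B/R+\eta^{-2}e^{R^2/t-tD}.
\]
So $g-g_D\to0$ in $\mu$-probability as $D\to\infty$, uniformly in $N$.

Let $q$ be the exponent conjugate to $(1+e^{2t})/2$. For each $D$, condition \eqref{eq:M}, H\"older's inequality and hypercontractivity give
\[
\mu(g_D^2)\le\|F\|_{L^q}\|P_th_D\|_{L^{1+e^{2t}}}^2+o(1)\le\|F\|_{L^q}+o(1).
\]
The limiting bound does not depend on $D$. It follows that $\lim_D\limsup_N\mu(|g-g_D|)=0$. Finally, $\gamma(F|g-g_D|)\le\|F\|_{L^2}e^{-tD}$, and $\mu(g_D)-\gamma(Fg_D)\to0$ by \eqref{eq:M}.
\end{proof}

\subsection{Integration by parts on the orbit}
Choose a basis $J_\alpha$ of the Hermitian matrices with $\Tr J_\alpha J_{\alpha'}=\delta(\alpha,\alpha')/(2N)$. Let $\partial_\alpha$ differentiate functions of $H$ in the direction $i[J_\alpha,H]$. Write $\partial f=(\partial_\alpha f)_\alpha$ and $\mathsf L=\sum_\alpha\partial_\alpha^2$. Invariance gives $\bE\,\partial_\alpha f=0$. This normalization corresponds to the Killing metric of $\mathrm{SU}(N)$, whose Ricci curvature is $1/4$. The Bakry--\'Emery criterion \cite{BGL} therefore gives
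\begin{equation}\label{eq:BE}
\operatorname{Var}f\le4\,\bE|\partial f|^2,\qquad\bP(|f-\bE f|>t)\le2\exp\Big(-\frac{t^2}{8\sup|\partial f|^2}\Big).
\end{equation}
From $\sum_\alpha J_\alpha BJ_\alpha=(\Tr B)I/(2N)$ we find $\mathsf LX_a=-X_a$ and
\[
\Gamma_{ab}:=\partial X_a\cdot\partial X_b=(1-N^{-2})\big(\re\Tr(A_aA_bH^2)-\Tr(A_aHA_bH)\big).
\]
In particular $\bE\Gamma_{ab}=\bE X_aX_b=\delta(a,b)$. Define real symmetric matrices
\[
E=\Gamma-I,\quad S_{ab}=\re\Tr(A_aA_bH^2)-\delta(a,b),\quad\cE=E\oplus S,\quad\cV=\sum_\alpha(\partial_\alpha\cE)^2.
\]
Note that $\bE\cE=0$.

\begin{lem}\label{lem:E}
At every point of the orbit, $\Tr\cV\le C\rho^2$ and $\|\cV\|\le Cd\|H\|^4$. Moreover,
\[
\bE\cE^2\preceq4\,\bE\cV,\qquad\bE\|\cE\|^4\le C\rho^4(d^{-1}+N^{-1}).
\]
\end{lem}

\begin{proof}
For Hermitian $A,B$,
\begin{align*}
\partial_\alpha\Tr(ABH^2)&=i\Tr(J_\alpha[H^2,AB]),\\
\partial_\alpha\Tr(AHBH)&=i\Tr(J_\alpha[H,AHB+BHA]).
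\end{align*}
The squared gradient of either trace is therefore at most
\begin{equation}\label{eq:grad}
CN^{-1}\|H\|^2\big(\|HAB\|_2^2+\|AHB\|_2^2+\|ABH\|_2^2\big).
\end{equation}
Sum over $B=A_b$ and use \eqref{eq:cas}. This gives $0\preceq\cV\preceq C\rho_0^2(R\oplus R)$, where
\[
R_{ab}=\re\Tr\big((A_aA_b+\Phi(A_aA_b))H^2\big),\qquad\Phi(B)=d^{-1}\sum_cA_cBA_c.
\]
The map $\Phi$ is completely positive, unital and trace preserving, so it contracts $\|\cdot\|_2$. We have $\Tr R=2d$ and $\|R\|\le2N\|H\|^2$, which proves the pointwise bounds.

By \eqref{eq:Wg} applied to $H^2$, the variable $\Tr(BH^2)$ has mean $\tr B$ and variance at most $\|B\|_2^2/(N^2-1)$. Since $\sum_{a,b}\|A_aA_b\|_2^2=Nd^2$, we obtain $\bE\|R\|_2^2\le C(d+d^2/N)$. Hence $\bE\|\cV\|_2^2\le C\rho^4(d^{-1}+N^{-1})$.

The Poincar\'e inequality in \eqref{eq:BE}, applied to the coordinates of $\cE x$ for fixed $x$, gives $\bE\cE^2\preceq4\bE\cV$. Applied to the entries of $\cE^2$, it gives
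\[
\bE\|\cE^2\|_2^2\le\|\bE\cE^2\|_2^2+16\,\bE\Tr(\cE^2\cV)\le C\,\bE\|\cV\|_2^2+\tfrac12\bE\|\cE^2\|_2^2.
\]
The last claim follows.
\end{proof}

For $0<\ell\le1/4$, define a cutoff $\chi=\min\{1,(2-\|\cE\|/\ell)_+\}$. It equals $1$ when $\|\cE\|\le\ell$ and vanishes when $\|\cE\|\ge2\ell$. It is Lipschitz, with $|\partial\chi|\le\|\cV\|^{1/2}/\ell$ almost everywhere. On its support, $\frac12I\preceq\Gamma\preceq\frac32I$.

\begin{lem}\label{lem:ibp}
For each smooth $\bR^d$-valued function $f$ of $H$, there is a random variable $\mathsf D(f)$ such that
\[
\bE[\chi\,(Ef)\cdot\nabla h(X)]=\bE[\mathsf D(f)h(X)]
\]
for all smooth $h$, and
\begin{equation}\label{eq:D}
\bE\,\mathsf D(f)^2\le C\,\bE\,\bm1_{\chi>0}\Big[(1+|\partial\chi|^2)|Ef|^2+\sum_\alpha|(\partial_\alpha E)\Gamma^{-1}f|^2+\ell^2\|\partial f\|_2^2\Big].
\end{equation}
Moreover, if $e_a$ is the $a$th coordinate vector and $\xi_a=-\partial\chi\cdot\partial X_a-\mathsf D(e_a)$, then
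\begin{equation}\label{eq:score}
\bE\big[\chi\,(\nabla_ah(X)-X_ah(X))\big]=\bE[\xi_ah(X)].
\end{equation}
\end{lem}

\begin{proof}
Put $u=\chi\Gamma^{-1}Ef$, $z_\alpha=\sum_bu_b\partial_\alpha X_b$, and $\mathsf D(f)=-\sum_\alpha\partial_\alpha z_\alpha$. Since $z\cdot\partial(h(X))=(\Gamma u)\cdot\nabla h(X)$, integration by parts gives the first identity. Also, $X_a=-\mathsf LX_a$ gives
\[
\bE[\chi X_ah]=\bE[h\,\partial\chi\cdot\partial X_a]+\bE[\chi\,(e_a+Ee_a)\cdot\nabla h],
\]
which proves \eqref{eq:score}.

For a smooth field $z$, two integrations by parts give
\begin{align*}
\bE\Big(\sum_\alpha\partial_\alpha z_\alpha\Big)^2
&=\sum_{\alpha,\alpha'}\bE\big(\partial_\alpha z_{\alpha'}\,\partial_{\alpha'}z_\alpha-z_{\alpha'}[\partial_{\alpha'},\partial_\alpha]z_\alpha\big)\\
&\le\bE\big(\|\partial z\|_2^2+|z|\|\partial z\|_2\big).
\end{align*}
Here we used $\|\mathrm{ad}\,z\|_2\le|z|$, which holds in the Killing normalization. The inequality extends to Lipschitz fields by approximation.

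We have $\sum_\alpha\|BJ_\alpha B'\|_2^2=\|B\|_2^2\|B'\|_2^2/(2N)$. So, for $A=\sum_bu_bA_b$,
\[
\sum_{\alpha,\alpha'}\Big(\sum_bu_b\,\partial_{\alpha'}\partial_\alpha X_b\Big)^2\le\frac12\sum_{\alpha'}\big\|[[J_{\alpha'},H],A]\big\|_2^2\le2\big(\Tr(A^2H^2)+\tr A^2\big).
\]
This is at most $5|u|^2$ where $\|S\|\le1/2$. Since $\|\Gamma\|\le3/2$ on the support of $\chi$, we conclude that $\bE\,\mathsf D(f)^2\le C\,\bE(|u|^2+\|\partial u\|_2^2)$. Now \eqref{eq:D} follows from
\[
\partial_\alpha u=(\partial_\alpha\chi)\Gamma^{-1}Ef+\chi\Gamma^{-1}(\partial_\alpha E)\Gamma^{-1}f+\chi\Gamma^{-1}E\,\partial_\alpha f.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}
For (i), we may pass to a subsequence on which $\theta$ converges. Take $\ell=1/4$. By Lemma \ref{lem:E}, $\bP(\chi=1)\to1$, $|\partial\chi|\le C\rho$, and $\bE\|E\|_2^2\le C\rho^2$. On the support of $\chi$,
\[
\sum_a(\partial\chi\cdot\partial X_a)^2\le\tfrac32|\partial\chi|^2,\qquad\sum_{a,\alpha}|(\partial_\alpha E)\Gamma^{-1}e_a|^2\le4\Tr\cV.
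\]
Summing \eqref{eq:D} over $f=e_a$ therefore gives $\bE|\xi|^2\le C(\rho^2+\rho^4)$.

Define $\mu(h)=\bE[\chi h(X)]/\bE\chi$. This measure is within $o(1)$ of the law of $X$ in total variation. It satisfies \eqref{eq:S} by \eqref{eq:score}, and it satisfies \eqref{eq:M} with the functions $F$ of Lemma \ref{lem:F}. Lemmas \ref{lem:transfer} and \ref{lem:F} now prove (i).

For (ii), note that $\bE Q(X)=\theta^2$. Expand $\bE Q(X)^2$ in cumulants, as a sum over partitions of the six indices of $T\otimes T$. Singleton blocks contribute zero, and so do pairs within one copy of $T$. The partition into the two copies contributes $\theta^4$. By Lemma \ref{lem:cum}, the remaining partitions of types $(2,2,2)$, $(3,3)$, $(4,2)$ and $(6)$ contribute at most constant multiples of $\rho^2$, $\rho^2\rho_0^2$, $\rho^3\rho_0$ and $\rho^3\rho_0^3$. Thus $\operatorname{Var}Q(X)=o(\theta^4)$. On the other hand, $Q(G)$ has mean zero and variance $\theta^2$. By Chebyshev's inequality, the event $\{Q>\theta^2/2\}$ has probability tending to $1$ for $X$ and to $0$ for $G$. \qed

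\section{Large $m$ and $n$ with arbitrary ratio}\label{sec:ind}

We return to $V=\bC^m\otimes\bC^n$, keeping the normalization \eqref{eq:norm}.

\begin{thm}\label{thm:ind}
Fix $K\ge1$. As $\min(m,n)\to\infty$, the total variation distance between the law of $(\pi_1(H),\pi_2(H))$ and the product of the laws of $\pi_1(H)$ and $\pi_2(H)$ tends to zero, uniformly over all spectra with $\|H\|\le K/\sqrt{mn}$.
\end{thm}

\subsection{Examples}
The hypothesis holds if, before normalization, the spectra are uniformly bounded and converge to a nondegenerate law. Some hypothesis is needed, since the two marginals of a pure state share their nonzero eigenvalues.

Suppose that $m/n\to\infty$ and that the skewness of the spectrum stays away from zero. Then $\rho\asymp\theta\asymp m/n$ by \eqref{eq:theta}, and $\rho_0\to0$. By Theorem \ref{thm:law}(ii), $\TV(X,G)\to1$. The marginals still become independent.

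For a fixed number of species with $\min_l\dim V_l\to\infty$ and $\|H\|\le K/\sqrt N$, apply the theorem to each splitting $V_l\otimes\bigotimes_{l'\ne l}V_{l'}$. By the triangle inequality, the partial traces of $H$ onto $V_1,\dots,V_L$ become mutually independent in total variation.

\subsection{An operator norm estimate}
Assume $m\ge n$. Write $\cA=\cA'\oplus\cB$, where $\cA'$ consists of the operators $a\otimes I$ and $\cB$ of the operators $I\otimes b$, with $a,b$ traceless Hermitian. Write $X=(Z,X^\cB)$ accordingly. Since $d\le2m^2$, Lemma \ref{lem:E} gives
\begin{equation}\label{eq:Vn}
\|\cV\|\le C_Kn^{-2},\qquad\|\bE\cE^2\|\le C_Kn^{-2}.
\end{equation}
The fourth moment bound of that lemma is too weak when $m$ is large, so we need a substitute.

\begin{lem}\label{lem:op}
As $n\to\infty$, we have $\bP(\|\cE\|\le n^{-1/4})\to1$, uniformly over $m\ge n$ and the spectra in Theorem \ref{thm:ind}.
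\end{lem}

\begin{proof}
Let $\Pi$ project onto $\cB\oplus\cB$, and put $W=\Pi\cE^2\Pi$. The rank of $\Pi$ is less than $2n^2$. So \eqref{eq:Vn} gives $\bE\Tr W\le C_K$ and $\|\bE W\|_2^2\le C_Kn^{-2}$. Also,
\[
\sum_\alpha\|\partial_\alpha W\|_2^2\le4\Tr(\Pi\cE\cV\cE\Pi)\le C_Kn^{-2}\Tr W.
\]
By \eqref{eq:BE}, $\bE\|\cE\Pi\|^4\le\bE\|W\|_2^2\le C_Kn^{-2}$. Hence $\|\cE\Pi\|=o(n^{-1/4})$ in probability.

It remains to bound $E$ and $S$ on $\cA'\times\cA'$. We use a dyadic decomposition of the kind applied to graphs in \cite{BL}. For Hermitian $m\times m$ matrices $a,a'$, put $A=a\otimes I$ and $A'=a'\otimes I$. Let $\psi(a,a')$ be either $\re\Tr(AA'H^2)$ or $\Tr(AHA'H)$, minus its expectation. Let $\mathcal D_r$ be the set of Hermitian matrices of rank at most $r$ and norm at most $1$. For $a\in\mathcal D_r$ and $\|a'\|\le1$, H\"older's inequality and \eqref{eq:grad} give
\begin{equation}\label{eq:psi}
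|\psi(a,a')|\le\frac{2K^2r}m,\qquad|\partial\psi(a,a')|^2\le\frac{C_Kr}{m^3n^2}.
\end{equation}

Every element of $\mathcal D_r$ has the form $uv^\dagger$ with $m\times r$ contractions $u,v$. So $\mathcal D_r$ has a $(1/n)$-net in operator norm with at most $(Cn)^{4mr}$ elements. Apply the concentration bound \eqref{eq:BE} to all pairs of net points. The first bound in \eqref{eq:psi} shows that passing to the nets costs at most $C_Kr/(mn)$. By a union bound, with probability $1-O(e^{-m})$,
\[
|\psi(a,a')|\le C_K\frac{\sqrt{rr'}}m\min\Big\{\sqrt{\frac r{r'}},\ \frac{\sqrt{\log n}}n\Big\}
\]
for all $r\le r'\le m$, $a\in\mathcal D_r$ and $a'\in\mathcal D_{r'}$. The first term in the minimum comes directly from \eqref{eq:psi}.

For general $a$, list the eigenvalues by decreasing modulus and group those numbered $2^i,\dots,2^{i+1}-1$. This gives $a=\sum_it_ia_i$ with $t_i\ge0$, $a_i\in\mathcal D_{2^i}$ and $\sum_i2^it_i^2\le2\Tr a^2$. Decompose $a'$ in the same way. The symmetric matrix with entries $\min\{2^{-|i-j|/2},\sqrt{\log n}/n\}$ has row sums at most $C(\log n)^{3/2}/n$. Since $\psi$ is symmetric and bilinear,
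\[
|\psi(a,a')|\le C_K\frac{(\log n)^{3/2}}n\sqrt{\tr A^2\,\tr A'^2}.
\]
Both $E$ and $S$ are combinations of the two forms $\psi$ with coefficients of modulus at most $1$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ind}}
It suffices to treat sequences with $m\ge n\to\infty$ along which $m/n$ either stays bounded or tends to infinity. In the first case $\rho\le2Km/n$ is bounded. By Corollary \ref{cor:one}, the joint law is within $o(1)$ of a product measure, and hence of the product of its own marginal laws.

Suppose now that $m/n\to\infty$. We will apply Lemma \ref{lem:transfer}, with $F=1$, to the conditional law of $X^\cB$ given $Z$. Let $\gamma$ now be the standard Gaussian measure on $\cB$, and take $\ell=n^{-1/4}$ in the cutoff. By Lemma \ref{lem:op} and \eqref{eq:Vn},
\[
\bP(\chi=1)\to1,\qquad|\partial\chi|\le C_Kn^{-3/4}.
\]

\emph{Conditional moments.} The space $\cB$ on its own has parameter $\rho_\cB\le Kn/m\to0$. By Lemma \ref{lem:E}, the block $E_\cB$ of $E$ on $\cB\times\cB$ satisfies $\bE\|E_\cB\|_2^2\to0$. Let $\varphi$ be a polynomial in the $j$th Wiener chaos of $\gamma$, with $j\ge1$ fixed and $\gamma(\varphi^2)=1$. Lemma \ref{lem:F} applied to $\cB$ shows that $\varphi^2$, $|\nabla\varphi|^2$ and $\|\nabla^2\varphi\|_2^2$ have bounded expectations at $X^\cB$.

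Put $f=\nabla\varphi(X^\cB)\in\cB\subset\cA$. The chain rule gives
\[
\mathsf L(\varphi(X^\cB))=-j\varphi+\langle E_\cB,\nabla^2\varphi\rangle.
\]
Let $h$ be a smooth function of $Z$ with $|h|\le1$. Its gradient lies in $\cA'$, so $(\Gamma f)\cdot\nabla h=(Ef)\cdot\nabla h$. Multiply the last display by $\chi h$, integrate by parts, and use Lemma \ref{lem:ibp}. We obtain
\[
j\,\bE[\chi\varphi h]=\bE\Big[h\,\Big(\chi\langle E_\cB,\nabla^2\varphi\rangle+\partial\chi\cdot\partial(\varphi(X^\cB))+\mathsf D(f)\Big)\Big].
\]
No derivative of $h$ remains. On the support of $\chi$ we have
\[
|\partial(\varphi(X^\cB))|^2\le\tfrac32|f|^2,\qquad\|\partial f\|_2^2\le\tfrac32\|\nabla^2\varphi\|_2^2,\qquad|Ef|\le2\ell|f|.
\]
The first two terms in the inner bracket therefore tend to zero in $L^1$. So does the third, since \eqref{eq:D} and \eqref{eq:Vn} give $\bE\,\mathsf D(f)^2=O(n^{-1/2})$. Also $\bE|(1-\chi)\varphi|\to0$. Taking the supremum over $h$ yields
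\begin{equation}\label{eq:cond}
\bE\big|\bE[\varphi(X^\cB)\mid Z]\big|\to0.
\end{equation}

Conjugation of $H$ by $I\otimes u$, for $u\in\mathrm U(n)$, fixes $Z$ and preserves the law of $H$. The conditional law of $X^\cB$ is therefore conjugation invariant. For this law, the supremum in \eqref{eq:M} may be restricted to invariant polynomials. Those of degree at most $D$ are spanned by products of traces of powers, so they form a space whose dimension is bounded in terms of $D$. This space has an orthonormal basis consisting of $1$ and of polynomials $\varphi$ as above. By \eqref{eq:cond}, the conditional law satisfies \eqref{eq:M} with $F=1$, with convergence in probability. Since $\bE[\chi\mid Z]\to1$ in probability, the same holds for
\[
\mu_Z(g)=\frac{\bE[\chi\,g(X^\cB)\mid Z]}{\bE[\chi\mid Z]}.
\]

\emph{Conditional integration by parts.} By \eqref{eq:D} and \eqref{eq:Vn}, $\bE\,\mathsf D(e_a)^2\le C_Kn^{-2}$ for every $a$. There are fewer than $n^2$ coordinates in $\cB$, and $\sum_a(\partial\chi\cdot\partial X_a)^2\le\frac32|\partial\chi|^2$. Hence the $\cB$-component $\xi^\cB$ of $\xi$ satisfies $\bE|\xi^\cB|^2\le C_K$, however large $m$ is.

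Apply \eqref{eq:score} in these coordinates to products of a function of $Z$ and a function of $X^\cB$. Using a countable family of vector fields that is locally dense in $C^1$, we see that almost surely $\mu_Z$, where defined, satisfies \eqref{eq:S} with constant
\[
B(Z)=\bE[|\xi^\cB|\mid Z]\big/\bE[\chi\mid Z].
\]
These constants are bounded in probability.

\emph{Conclusion.} We claim that $\TV(\mu_Z,\gamma)\to0$ in probability. Otherwise there is an $\eta>0$ such that, along a subsequence, this distance exceeds $\eta$ with probability at least $\eta$. By the two previous steps and a diagonal argument in $D$, we can choose values $z$ in these events for which $B(z)$ stays bounded and the sequence $\mu_z$ satisfies \eqref{eq:M}. This contradicts Lemma \ref{lem:transfer}.

Since $\bE\chi\to1$, the law of $(Z,X^\cB)$ is within $o(1)$ in total variation of the product of the law of $Z$ with $\gamma$. The theorem follows. \qed

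\end{document}
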